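# The Exact Trade-off Between Stochastic and Adversarial Contexts in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotically optimal algorithms for linear contextual bandits assume that the contexts are drawn from a fixed distribution. We find the optimal instance-dependent regret when an adaptive adversary picks them from a compact set. It is $(\mathcal C_{\rm adv}+o(1))\log n$, where $\mathcal C_{\rm adv}$ is the value of a deterministic allocation game. This value can exceed the Graves–Lai constant by an arbitrarily large factor. We then find the least regret under stochastic contexts that is compatible with adversarial regret $\rho\,\mathcal C_{\rm adv}\log n$, for every $\rho>1$, and also for $\rho=1$ when there are finitely many contexts. For each $\rho$, one deterministic anytime policy attains both values for all context distributions and all parameters without ties. Under full support there is no conflict: the Graves–Lai constant and $\mathcal C_{\rm adv}$ are attained together. Attaining the Graves–Lai constant for every support costs at most a factor of two against the adversary, and two is sharp.

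## 1 INTRODUCTION

In a linear contextual bandit, information gathered in one context helps in the others. The best way to explore therefore depends on which contexts will arrive later. The existing asymptotic theory assumes that every context keeps returning. We remove this assumption and keep the exact leading constant.

Asymptotic optimality goes back to Lai and Robbins [15] and Graves and Lai [8]. It was achieved for linear bandits by Lattimore and Szepesvári [16] and for structured bandits by Combes et al. [5]. Kirschner et al. [13] combined it with a near-optimal worst-case bound for a fixed action set. Dong and Ma [6] and Wagenmaker and Foster [21] treat general decision problems in a fixed stochastic environment.

Our starting point is the main theorem of Hao, Lattimore and Szepesvári [9]. Their algorithm attains the Graves–Lai constant for finitely many i.i.d. contexts of positive probability, given the horizon and a unique optimal allocation. They observe that this constant ignores how rare a context is. Tirinzoni et al. [20] attain the same constant in the same model with an incremental algorithm. They also give finite-time bounds, including a worst-case bound that grows linearly with the number of contexts.

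For adversarial contexts, the results we know determine rates only. The regret is $\tilde O(\min\{d\sqrt n,d^2/\Delta\})$ [1], which is optimal up to logarithms over instances with gap $\Delta$ [19]. Jin [11] determines the minimax dependence on the number of actions, also up to logarithms. Kleinberg et al. [14] give gap-dependent bounds for sleeping bandits that match up to constant factors.

We obtain three results.

1. We determine the optimal constant $\mathcal C_{\rm adv}(\theta)$ for adaptive adversarial contexts from a compact set.
2. We determine the trade-off between the adversarial and the stochastic constants. In particular, one policy attains both $\mathcal C_{\rm adv}(\theta)$ and the constant of [9]. It needs neither the horizon nor a unique allocation.
3. For finitely many contexts, we prove a bound that is uniform in the context distribution and shows how rare contexts enter the regret.

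Several ingredients are borrowed. Forced exploration and allocation matching come from [5, 9, 16], and discarding exploitation data comes from [13]. Lower bounds that present action sets in consecutive blocks appear in [14], and geometrically growing features appear in [18]. Our game is a relative of online covering [4, 7], and the trade-off is analogous to those studied for online algorithms with predictions [12]. The tracking rule is Blackwell's [2], in the form known as herding [10].

Section 2 fixes the model and Section 3 gives the lower bound. Section 4 contains the policy and the matching upper bound. Section 5 works out three examples, and Section 6 lists what remains open.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\|x\|_A^2=x^\top Ax$. The closed Euclidean ball is $\mathbb B(\theta,\delta)$, the entrywise minimum is $\wedge$, and $\infty\cdot0=0$.

## 2 PROBLEM SETTING

A context is a tuple $c=(x_1^c,\dots,x_K^c)$ of $K\ge2$ vectors in the unit ball of $\mathbb R^d$. Contexts belong to a known set $\mathcal M$ that is compact for the metric $|c-c'|=\max_a\|x_a^c-x_a^{c'}\|$. For $g\in[0,\infty)^K$ let $H_c(g)=\sum_ag_ax_a^cx_a^{c\top}$, and let $u=(1/K,\dots,1/K)$. As in [9], every context spans $\mathbb R^d$. By compactness, $H_c(u)\succeq\kappa I$ for some $\kappa>0$ and all $c$.

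In round $t$ an environment $\nu$ draws $c_t\in\mathcal M$ from a law that may depend on the whole past. The learner chooses $A_t\in[K]$ and sees $Y_t=\langle X_t,\theta\rangle+\eta_t$, where $X_t=x_{A_t}^{c_t}$. The noise is independent and standard Gaussian, and $\theta\in\mathbb R^d$ is unknown. The gaps and the regret are
$$\Delta_a^c(\theta)=\max_b\langle x_b^c-x_a^c,\theta\rangle,\qquad R_\theta^\pi(n,\nu)=\mathbb E\sum_{t=1}^n\Delta_{A_t}^{c_t}(\theta).$$
We write $R_\theta^\pi(n,p)$ when the contexts are i.i.d. with law $p$.

The *margin* of a context is its largest mean reward minus its second largest. Fix a known $\Delta_0\ge0$, and let $\mathcal M_\theta$ be the set of contexts with margin at least $\Delta_0$ under $\theta$. The *adversarial regret* $\bar R_\theta^\pi(n)$ is the supremum of $R_\theta^\pi(n,\nu)$ over environments with values in $\mathcal M_\theta$.

We call $\theta$ *regular* if $\mathcal M_\theta$ is nonempty and each of its contexts has a unique optimal action, whose feature we denote by $x_*^c$. The least margin $\Delta_{\min}$ on $\mathcal M_\theta$ is then positive.

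Finite $\mathcal M$ with $\Delta_0=0$ is the model of [9]. A positive $\Delta_0$ gives the usual adversarial model with a minimum gap, in which every $\theta$ with $\mathcal M_\theta\neq\emptyset$ is regular.

## 3 ASYMPTOTIC LOWER BOUND

**Definition 1 (Consistent Policy).** A policy is consistent if, for all $\lambda\in\mathbb R^d$ and $\varepsilon,s>0$,
$$\sup_\nu\ \mathbb E_\lambda\big|\{t\le n:\Delta_{A_t}^{c_t}(\lambda)\ge\varepsilon\}\big|=o(n^s).$$
The supremum is over all environments with values in $\mathcal M$.

For finite $\mathcal M$ this says that the worst regret over environments is subpolynomial at every parameter. The policies in this section may be randomised and may know $n$.

Fix a regular $\theta$. An *allocation* on $S\subset\mathcal M_\theta$ is a finitely supported map $\alpha:S\times[K]\to[0,\infty]$. Put
$$\operatorname{cost}(\alpha)=\sum_{c,a}\alpha_{c,a}\Delta_a^c(\theta),\qquad Q_\alpha(v)=\sum_{c,a}\alpha_{c,a}\langle x_a^c,v\rangle^2 .$$
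When the weights are finite, $H(\alpha)$ denotes the matrix of $Q_\alpha$. For a suboptimal action let
$$D_a^c(\theta)=\frac{2zz^\top}{\Delta_a^c(\theta)^2},\qquad z=x_*^c-x_a^c,$$
and let $D_a^c(\theta)=0$ for the optimal one.

An allocation *resolves* $c$ if $Q_\alpha(v)\ge v^\top D_a^c(\theta)v$ for all $a$ and $v$. It *covers* $S$ if it is an allocation on $S$ that resolves every $c\in S$. Similarly, a matrix $G$ *resolves $c$ under $\lambda$* if $c$ has a unique optimal action under $\lambda$ and $G\succeq D_a^c(\lambda)$ for all $a$. For $G\succ0$, $\ell>0$ and suboptimal $a$,
$$G\succeq\ell D_a^c\iff\|z\|_{G^{-1}}\le\Delta_a^c/\sqrt{2\ell}.\tag{1}$$

The next lemma says that a consistent policy must resolve each context without help from later ones. Split the horizon into consecutive blocks $i=0,1,\dots$ of lengths $\lfloor n2^{-i-1}\rfloor$. In block $i$, draw the contexts i.i.d. from a law $p_i$ with support $S_i\subset\mathcal M_\theta$. Define
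$$\Gamma_i(n)=\frac1{\log n}\,\mathbb E\sum_{t\in\text{block }i}\mathbb I(A_t\text{ is suboptimal})\,\big(X_tX_t^\top,\ \Delta_{A_t}^{c_t}\big).$$

**Lemma 2.** Let $\pi$ be consistent, and let $\Gamma_0(n),\dots,\Gamma_l(n)$ converge along an infinite set of horizons. Then there are allocations $\gamma^i$ on $S_i$, each determined by $S_i$ and $\lim\Gamma_i$, such that $\operatorname{cost}(\gamma^i)$ is the second component of $\lim\Gamma_i$ and $\gamma^0+\dots+\gamma^l$ resolves every context in $S_l$.

**Definition 3 (Allocation Game).** Let $W_0(\alpha)=\operatorname{cost}(\alpha)$ and
$$W_{L+1}(\alpha)=\sup_{c\in\mathcal M_\theta}\ \inf\big\{W_L(\alpha+\gamma):\gamma\text{ is an allocation on }\{c\},\ \alpha+\gamma\text{ resolves }c\big\}.$$
Let $W=\sup_LW_L$. For closed $S\subset\mathcal M_\theta$ and $\rho\ge1$, define
$$\mathcal C_{\rm adv}(\theta)=W(0),\qquad\mathcal C(\theta,S)=\inf\{\operatorname{cost}(\alpha):\alpha\text{ covers }S\},$$
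$$\mathcal C_\rho(\theta,S)=\inf\{\operatorname{cost}(\alpha):\alpha\text{ covers }S,\ W(\alpha)\le\rho\,\mathcal C_{\rm adv}(\theta)\}.$$

Thus $W(\alpha)$ is the total cost that an adversary can force on a learner who has already bought $\alpha$.

**Theorem 4 (Asymptotic Lower Bound).** Let $\theta$ be regular, let $\pi$ be consistent, and let $p$ have support $S\subset\mathcal M_\theta$. Then
$$\liminf_{n\to\infty}\frac{\bar R_\theta^\pi(n)}{\log n}\ge\mathcal C_{\rm adv}(\theta),\qquad\liminf_{n\to\infty}\frac{R_\theta^\pi(n,p)}{\log n}\ge\mathcal C(\theta,S).$$
If $\limsup_n\bar R_\theta^\pi(n)/\log n\le\rho\,\mathcal C_{\rm adv}(\theta)$, then the second bound holds with $\mathcal C_\rho(\theta,S)$ in place of $\mathcal C(\theta,S)$.

The lemma and the theorem are proved in Appendix A.

**Remark 5.** The quantity $\mathcal C(\theta,S)$ is the Graves–Lai constant. For finite $\mathcal M$ and $\Delta_0=0$, the value $\mathcal C(\theta,\mathcal M)$ is the constant of [9]. Indeed, both programs may give infinite weight to the optimal actions at no cost, and their constraints then coincide.

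**Remark 6.** For finite $\mathcal M$ the game is a semidefinite program. Let $\sigma$ range over nonempty sequences of distinct contexts in $\mathcal M_\theta$. Let $\gamma^\sigma$ be an allocation on the last context of $\sigma$, with infinite weight on its optimal action. Let $\alpha^\sigma$ be $\alpha$ plus the sum of $\gamma^{\sigma'}$ over all nonempty prefixes $\sigma'$ of $\sigma$. Then
$$W(\alpha)=\min_{(\gamma^\sigma)}\max_\sigma\operatorname{cost}(\alpha^\sigma)\quad\text{subject to each }\alpha^\sigma\text{ resolving the last context of }\sigma.\tag{2}$$
A feasible point gives a strategy that answers repeated contexts with zero. Conversely, a strategy for $|\mathcal M_\theta|$ moves gives a feasible point. The minimum is attained because the constraints are closed and the cost bounds the suboptimal weights.

### 3.1 Size of the Adversarial Constant

The adversarial constant is finite, with a bound that does not depend on the number of contexts.

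**Proposition 7.** For regular $\theta$, $\Delta=\Delta_{\min}$ and $\varepsilon\in(0,1]$,
$$\mathcal C_{\rm adv}(\theta)\le\frac{2(1+5\varepsilon)}{\Delta}\left[(d-1)\log\Big(1+\frac{8\|\theta\|}{\varepsilon\Delta}\Big)+\log\Big(1+\frac2\varepsilon\Big)+\frac1\kappa\right].$$

The proof is in Appendix B.1. Section 5.1 shows that the leading term is sharp as $\Delta\to0$.

## 4 ALLOCATION GAME MATCHING

A move in the game stands for order $\log n$ plays in one context, and the adversary can withdraw that context halfway through. We avoid this difficulty by running many small copies of the game, so that a move in one copy takes a single round.

### 4.1 Algorithm

Fix nested Borel partitions $\mathcal P_k$ of $\mathcal M$ into at most $k$ nonempty *cells*, with largest diameter tending to zero. Such partitions exist by compactness. Let $\mathcal Q_k$ be the set of probability vectors on $[K]$ whose entries are multiples of $2^{-k}$.

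**Definition 8 (Plan).** A plan of order $k$ has two parts.

- The *opening* is a list of at most $k$ pairs $(U,q)\in\mathcal P_k\times\mathcal Q_k$.
- The *rule* maps a list of cells, called the *memory*, and a current cell to either "pass" or some $q\in\mathcal Q_k$. It always passes when the memory has length $k$.

A *run* of the plan first goes through the opening. For each pair $(U,q)$ in turn, it receives some $c\in U$ and makes the *move* $(c,q)$. It then follows the rule, starting with empty memory. When offered a context $c$, it either passes, or makes the move $(c,q)$ and appends the cell of $c$ to its memory. A move adds $kH_c(q)$ to the run's *information* and $k\sum_aq_a\Delta_a^c(\lambda)$ to its *cost under $\lambda$*.

Given $\Theta\subset\mathbb R^d$, consider all $\lambda\in\Theta$ and all runs that receive only contexts from $\mathcal M_\lambda$.

- The plan is *valid on $\Theta$* if, at all times after the opening, the information resolves under $\lambda$ every $c\in\mathcal M_\lambda$ on which the run would pass.
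- Its *total cost* is the supremum of the costs of these runs. Its *opening cost* counts opening moves only.
- It *fits* $\Sigma\subset\mathcal P_k$ if its opening uses only cells of $\Sigma$ and its rule, with empty memory, passes on every cell of $\Sigma$.

Shrinking $\Theta$ preserves validity and does not increase either cost. There are finitely many plans of each order. All ties below are broken in a fixed order.

**Estimation.** Stage $j\ge1$ consists of the rounds $e^{j-1}\le t<e^j$ and uses the order $k_j=\lceil\log(j+1)\rceil$. Only some rounds are *recorded*. With sums over the recorded rounds before $t$, let
$$V_t=I+\sum_sX_sX_s^\top,\qquad\hat\theta_t=V_t^{-1}\sum_sX_sY_s.$$
Let $N_t$ count the rounds $s\le t$ of the current stage for which $c_s$ and $c_t$ share a cell of $\mathcal P_{k_j}$. Set
$$\beta_t=\sqrt{2\log N_t}+\sqrt{\log\det V_t}+4\sqrt{\log j}+1.$$
Action $a$ is *plausible* if $\langle x_b^{c_t}-x_a^{c_t},\hat\theta_t\rangle\le\beta_t\|x_b^{c_t}-x_a^{c_t}\|_{V_t^{-1}}$ for all $b$. The greedy action is always plausible.

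**Planning.** At the start of stage $j$, round $\hat\theta_t$ to the grid $j^{-1}\mathbb Z^d$, and let $\Theta_j$ be the ball of radius $j^{-1/4}$ around the result. Let $\Sigma_j$ be the set of cells of $\mathcal P_{k_j}$ visited at least $j$ times in stage $j-1$. Among the plans of order $k_j$ that are valid on $\Theta_j$, choose the following two.

- $P_j^0$ has the least total cost, denoted $\omega_j$, among those with an empty opening.
- $P_j$ has the least opening cost among those that fit $\Sigma_j$ and have total cost at most $\rho\,\omega_j+k_j^{-1/4}$.

If $P_j^0$ does not exist, the stage creates no runs. Otherwise, if $P_j$ exists, the stage starts up to $k_j$ runs of $P_j$, each one when the previous one has finished its opening. A run becomes *active*, permanently, when its opening is finished. At the end of the stage an unfinished run is dropped, and fresh runs of $P_j^0$ are added until the stage has contributed exactly $k_j$ active runs.

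**Tracking.** Let $\psi_a^c=(x_a^cx_a^{c\top},x_a^c)$, viewed as a Euclidean vector, and start with $\Xi=0$. To *request* a probability vector $q$, play $A_t\in\arg\max_a\langle\Xi,\psi_a^{c_t}\rangle$, record the round, and add $\sum_aq_a\psi_a^{c_t}-\psi_{A_t}^{c_t}$ to $\Xi$.

> **Algorithm 1 (Allocation Game Matching, $\pi_\rho$).** In round $t$ of stage $j$, apply the first case that holds.
>
> 1. *Forced exploration.* If $t$ is the first round of the stage and $\lfloor j^{3/4}\rfloor>\lfloor(j-1)^{3/4}\rfloor$, request $u$.
> 2. *Opening.* If the unfinished run is waiting for the cell of $c_t$, it makes its move $(c_t,q)$. Request $q$.
> 3. *Exploitation.* If only one action is plausible, play it and do not record the round.
> 4. *Repair.* If some active run would not pass on $c_t$, one such run makes its move $(c_t,q)$. Request $q$.
> 5. *Fallback.* Play the plausible action with the largest $\|x_a^{c_t}\|_{V_t^{-1}}$ and record the round.

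### 4.2 Asymptotic Upper Bound

**Theorem 9.** For every $\rho\ge1$, the deterministic anytime policy $\pi=\pi_\rho$ is consistent. It satisfies (a)–(c) at every regular $\theta$, and (d) at every $\theta$ with $\|\theta\|\le1$.

**(a) Adversarial contexts.**
$$\limsup_{n\to\infty}\frac{\bar R_\theta^\pi(n)}{\log n}\le\rho\,\mathcal C_{\rm adv}(\theta).$$

**(b) Stochastic contexts.** Let $p$ have support $S\subset\mathcal M_\theta$. If $\rho>1$, or $\mathcal M$ is finite, or $S=\mathcal M_\theta$, then
$$\lim_{n\to\infty}\frac{R_\theta^\pi(n,p)}{\log n}=\mathcal C_\rho(\theta,S).$$

**(c) Rare contexts.** If $\mathcal M$ is finite, then uniformly over laws $p$ on $\mathcal M_\theta$,
$$R_\theta^\pi(n,p)\le\sum_{1\le j\le\log n}\mathcal C_\rho\big(\theta,\{c:p(c)\ge e^{-j}\}\big)+o(\log n).$$

**(d) Worst case.** For every environment on $\mathcal M$ and $n\ge2$, we have $R_\theta^\pi(n,\nu)=O(d\sqrt n\log n)$ with a universal constant.

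By Theorem 4, no consistent policy that satisfies (a) does better in (b) for any single $p$. The two ends of the trade-off are as follows.

**Corollary 10.** Let $\theta$ be regular.

1. The policy $\pi_1$ has $\bar R_\theta(n)/\log n\to\mathcal C_{\rm adv}(\theta)$. It also has $R_\theta(n,p)/\log n\to\mathcal C(\theta,\mathcal M_\theta)$ for every $p$ with support $\mathcal M_\theta$.
2. The policy $\pi_2$ has $R_\theta(n,p)/\log n\to\mathcal C(\theta,\operatorname{supp}p)$ for every $p$ on $\mathcal M_\theta$, and $\limsup_n\bar R_\theta(n)/\log n\le2\,\mathcal C_{\rm adv}(\theta)$.

Part 1 contains the regret guarantee of the main theorem of [9]. Section 5.2 shows that the factor two in part 2 cannot be lowered.

### 4.3 Proof Sketch

Forced exploration costs $o(\log n)$ and places $\theta$ in $\Theta_j$ for all late stages. A compactness argument shows that finite plans approach the value of the game.

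**Regret while exploiting.** A cell with $N$ visits is tested at a confidence level somewhat below $1/N$. The expected number of wrong exploitation rounds is therefore bounded.

**Regret while exploring.** Each stage contributes $k_j$ runs of weight $1/k_j$. If all runs pass on a context, their combined information leaves one plausible action, so the fallback is eventually never used. The regret of a stage's runs is then governed by their total cost. An interrupted opening wastes only one run in $k_j$.

Under i.i.d. contexts the openings finish. A cell of probability $\mu$ is resolved by the openings of roughly the last $\log(t\mu)$ stages, and it is tested at roughly that level. Repairs therefore stop, and only opening costs remain.

## 5 EXAMPLES

### 5.1 The Price of Adversarial Contexts

Let $d\ge2$, $\theta=e_1$, $0<\Delta\le1/4$, $b>1$ and $L=\lfloor\log_b(1/(4\Delta))\rfloor$. For $2\le i\le d$ and $0\le l\le L$, the context $c_{i,l}$ consists of
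$$e_1/2,\qquad(1/2-\Delta)e_1+s_le_i,\qquad e_2,\dots,e_d,\qquad\text{where }s_l^2=2\Delta b^l.$$
Give infinite weight to the optimal action $e_1/2$. Resolving $c_{i,l}$ then means that $Q_\alpha(e_i)\ge g_l:=4b^l/\Delta$ and $Q_\alpha(e_{i'})\ge8$ for all $i'\ge2$. One unit of $Q_\alpha(e_i)$ costs $1/2$ through $e_i$, and $b^{-l}/2$ through the second action of $c_{i,l}$.

For any support $S$, use the largest available $l$ in each direction, or $e_i$ if there is none. This gives $\mathcal C(\theta,S)\le2(d-1)/\Delta$.

An adversary instead presents $c_{i,0},\dots,c_{i,L}$ in order, for each $i$. The units between $g_{l-1}$ and $g_l$ must be bought no later than $c_{i,l}$, so each costs at least $b^{-l}/2$. Hence
$$\mathcal C_{\rm adv}(\theta)\ge\frac{2(d-1)L(1-1/b)}{\Delta}.$$
The ratio of the adversarial constant to every stochastic one is therefore unbounded, already for $d=2$.

Now let $\mathcal M$ consist of all $(d+1)$-tuples in the unit ball with $H_c(u)\succeq I/(4d+4)$, and let $\Delta_0=\Delta$. For every unit vector $\theta$, the set $\mathcal M_\theta$ contains a rotated copy of the example. Combining it with Proposition 7, for $b$ near one and $\varepsilon$ near zero, gives
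$$\mathcal C_{\rm adv}(\theta)=(2+o(1))\frac{(d-1)\log(1/\Delta)}\Delta\qquad\text{as }\Delta\to0.$$

### 5.2 The Factor Two Is Sharp

Let $\theta=e_1\in\mathbb R^3$, $\varepsilon\in(0,1]$ and $g=2/\delta^2\ge4$. Two contexts both contain $e_1$ and $y_\pm=(-\varepsilon,1,\pm1)$. Context 1 also contains $y_1=(1-\delta^2,\delta,0)$, and context 2 also contains $y_2=(1-\delta^2,0,\delta)$. Halving the features and doubling $\theta$ meets the norm bound without changing any constant.

Give $e_1$ infinite weight. Weight $g/2$ on each of $y_\pm$ resolves both contexts, so $\mathcal C_{\rm adv}\le(1+\varepsilon)g$. Weight $2/\delta^4$ on $y_1$ and weight $2$ on each of $y_\pm$ resolves context 1, so $\mathcal C(\theta,\{1\})\le g+8$.

Let $\alpha$ cover $\{1\}$ with finite cost and total weight $h$ on $y_\pm$. The constraint $Q_\alpha(e_2)\ge g$ gives $\operatorname{cost}(\alpha)\ge g+\varepsilon h$. Also $Q_\alpha(e_3)=h$, while context 2 needs $g$ units in that direction at price at least one. Thus $W(\alpha)\ge2g-h$, and
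$$\mathcal C_\rho(\theta,\{1\})\ge g+\varepsilon\big(2-\rho(1+\varepsilon)\big)g .$$
For any $\rho<2$, this exceeds $g+8$ once $\varepsilon$ and then $\delta$ are small. By Theorem 4, no consistent policy attains the Graves–Lai constant on $\{1\}$ together with adversarial constant $\rho\,\mathcal C_{\rm adv}$.

### 5.3 A Rare Context

Take two contexts whose optimal actions span $\mathbb R^2$, and give the second one probability $\mu\le1/2$. This is the situation of Scenario Two in [9]. The Graves–Lai constant is zero for every $\mu>0$. Theorem 9(c) with $\rho=2$ gives, uniformly in $\mu$,
$$R_\theta(n,p)\le\mathcal C(\theta,\{1\})\log\min\{n,1/\mu\}+o(\log n).$$
No consistent anytime policy does better. With probability at least $1-1/\log n$, the first $\lfloor\min\{n,1/\mu\}/\log n\rfloor$ rounds show only context 1, and Theorem 4 applies to those rounds.

## 6 DISCUSSION

For finitely many contexts and no ties, Theorems 4 and 9 determine the whole trade-off between the adversarial constant and the stochastic constants. For infinite $\mathcal M$ we leave one endpoint open, namely $\rho=1$ with a distribution that lacks full support. We do not claim that the bound in (c) is optimal for every sequence of distributions.

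The policy searches over all plans of a given order, so it is not computationally efficient, and we report no experiments. Its worst-case bound has the order of LinUCB's, which is not minimax for small $K$ [11]. An efficient version would be valuable, as would an extension to contexts that do not span $\mathbb R^d$.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.

[3] J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. Z. Wahrsch. Verw. Gebiete, 1979.

[4] N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. Math. Oper. Res., 2009.

[5] R. Combes, S. Magureanu, A. Proutière. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.

[6] K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.

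[7] N. Elad, S. Kale, J. Naor. Online semidefinite programming. ICALP, 2016.

[8] T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.

[9] B. Hao, T. Lattimore, C. Szepesvári. Adaptive exploration in linear contextual bandit. AISTATS, 2020.

[10] M. Welling. Herding dynamical weights to learn. ICML, 2009.

[11] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[12] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. NeurIPS, 2018.

[13] J. Kirschner, T. Lattimore, C. Vernade, C. Szepesvári. Asymptotically optimal information-directed sampling. COLT, 2021.

[14] R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. Machine Learning, 2010.

[15] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.

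[16] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.

[17] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[18] Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.

[19] M. Oh, H. Lee. Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.

[20] A. Tirinzoni, M. Pirotta, M. Restelli, A. Lazaric. An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. NeurIPS, 2020.

[21] A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. COLT, 2023.

# Supplement

Appendix A proves the main theorems. Appendix B proves Proposition 7 and the lemmas used for the upper bound. Appendix C collects auxiliary facts.

## A Proofs of Asymptotic Lower and Upper Bounds

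### A.1 Proof of Lemma 2

**Step One: the allocations.** The set $\{(x_a^cx_a^{c\top},\Delta_a^c):c\in S_i,\ a\text{ suboptimal}\}$ is compact, and its second component is at least $\Delta_{\min}$. Its finite nonnegative combinations therefore form a closed convex cone. This cone contains every $\Gamma_i(n)$, and so contains the limit. Take the coefficients of a representation of the limit as the suboptimal weights of $\gamma^i$. Add infinite weights on finitely many optimal actions whose features span $\operatorname{span}\{x_*^c:c\in S_i\}$. Let $\alpha=\sum_{i\le l}\gamma^i$.

**Step Two: an alternative parameter.** Fix $c\in S_l$, with optimal index $a_*$, and a suboptimal $a$. Let $z=x_*^c-x_a^c$. It suffices to consider $v$ with $Q_\alpha(v)<\infty$ and $\langle z,v\rangle\ne0$. Given $\varepsilon>0$, rescale $v$ so that $\langle z,v\rangle=-(1+\varepsilon)\Delta_a^c$, and let $\lambda=\theta+v$.

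Since $Q_\alpha(v)$ is finite, $v$ is orthogonal to the optimal features of all contexts in $S_0,\dots,S_l$. By Lemma 17, the laws of the history up to the end of block $l$ satisfy
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_\lambda)=\big(Q_\alpha(v)/2+o(1)\big)\log n.\tag{3}$$

**Step Three: a test.** On some neighbourhood $U$ of $c$, the index $a_*$ is the unique optimal action under $\theta$ and has gap at least $\varepsilon\Delta_a^c/2$ under $\lambda$. Let $\mu=p_l(U)>0$, and let $n'$ be the length of block $l$. Let $E$ be the event that, in block $l$, action $a_*$ is played in contexts from $U$ at least $\mu n'/4$ times.

Consistency and Markov's inequality give $\mathbb P_\lambda(E)\le n^{-1+o(1)}$. Except with probability $e^{-\mu n'/8}$, the set $U$ is visited at least $\mu n'/2$ times in the block. In that case $E^c$ forces $\mu n'/4$ plays that are suboptimal under $\theta$. Hence $\mathbb P_\theta(E^c)\le n^{-1+o(1)}$.

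Lemma 17 and (3) now give $Q_\alpha(v)\ge2=v^\top D_a^cv/(1+\varepsilon)^2$. The inequality between the outer terms is homogeneous in $v$, so we may undo the scaling and let $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 4

Suppose that $\limsup\bar R_\theta^\pi(n)/\log n\le r<\infty$ along an infinite set $\mathcal N$. Call $\alpha$ *reached* if $\alpha=0$, or if $\alpha=\sum_{i\le l}\gamma^i$ arises in Lemma 2 along an infinite subset of $\mathcal N$. We show by induction on $L$ that $W_L(\alpha)\le r$ for every reached $\alpha$.

For $L=0$, this holds because the regret in the blocks is at most $\bar R_\theta^\pi(n)$. For the induction step, take any $c\in\mathcal M_\theta$ and use only $c$ in the next block. This does not affect the earlier blocks. The new $\Gamma(n)$ is bounded, because each suboptimal play costs at least $\Delta_{\min}$, so it converges along a further subsequence. Lemma 2 gives $\gamma$ on $\{c\}$ such that $\alpha+\gamma$ is reached and resolves $c$. Thus $W_L(\alpha+\gamma)\le r$, and so $W_{L+1}(\alpha)\le r$.

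For the first bound, take $\alpha=0$ and a set $\mathcal N$ that realises the lower limit, which we may assume finite.

For the other two bounds, take $p_0=p$ and a set $\mathcal N$ that realises $\liminf R_\theta^\pi(n,p)/\log n$, again assumed finite. Along a subsequence, Lemma 2 gives $\gamma^0$ that covers $S$ and costs at most this lower limit. Under the additional hypothesis, the induction also gives $W(\gamma^0)\le\rho\,\mathcal C_{\rm adv}$. ∎

### A.3 Proof of Theorem 9

Let $Z$ be the variable of Lemma 18 for the recorded rounds. Call round $t$ *bad* if $\|\hat\theta_t-\theta\|_{V_t}>\beta_t$, and write $w_t=\|X_t\|_{V_t^{-1}}$. Let $m=\lfloor\log n\rfloor+1$ be the stage of round $n$.

**Lemma 11.** The following hold for every $\theta$ and every environment on $\mathcal M$.

1. The number of bad rounds is at most $n_\theta+2e^Z$, and its mean is at most $n_\theta+3$. Here $n_\theta$ depends only on $\|\theta\|$ and vanishes if $\|\theta\|\le1$.
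2. In a round that is not bad, exploitation plays an optimal action. If it is a fallback round, every plausible action has gap at most $4\beta_tw_t$.
3. Up to the end of stage $j$, there are $O(j\log^2(j+1))$ requests, $\beta_t^2=O(dj)$, and $\sum_{\rm fallback}w_t^2\le2d(j+1)$. The constants are universal.

**Consistency and part (d).** By Lemma 11, at most $O(d^2m^2/\varepsilon^2)$ fallback rounds that are not bad have gap at least $\varepsilon$. Adding the requests and the bad rounds proves consistency. By Cauchy–Schwarz, the fallback rounds that are not bad have regret $O(\sqrt{dm}\sqrt{ndm})$. This proves (d).

From now on $\theta$ is regular and the contexts lie in $\mathcal M_\theta$. Constants may depend on $\theta$ and on the model, but not on the environment unless we say so. Let $J=\max\{j_0,\lceil Z^5\rceil\}$ for a sufficiently large constant $j_0$. All moments of $J$ are bounded uniformly over environments.

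**Lemma 12.** For $j\ge J$ we have $\theta\in\Theta_j\subset\mathbb B(\theta,2j^{-1/4})$. Moreover, let $t$ lie in stage $j\ge J$. Suppose that, for at least $\log N_t-2\sqrt j$ earlier stages $i$, stage $i$ has $k_i$ active runs whose information resolves $c_t$ under $\theta$. Then only the optimal action is plausible in round $t$.

**Lemma 13.** After $N$ requests, $\|\Xi\|\le\sqrt{8N}$.

**Lemma 14.** Let $\alpha$ cover a closed set $S\subset\mathcal M_\theta$, with $W(\alpha)<\infty$, and let $\varepsilon>0$. There are $\delta>0$ and $k_0$ with the following property. If $k\ge k_0$ and the union of $\Sigma\subset\mathcal P_k$ is at Hausdorff distance less than $\delta$ from $S$, then some plan of order $k$ is valid on $\mathbb B(\theta,\delta)$ and fits $\Sigma$, with opening cost at most $\operatorname{cost}(\alpha)+\varepsilon$ and total cost at most $W(\alpha)+\varepsilon$. This includes the case $S=\Sigma=\emptyset$, $\alpha=0$.

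**Lemma 15.** Let $\mathcal M$ be finite, and let $\alpha$ cover $S$ with $W(\alpha)<\infty$. For large $k$, some plan of order $k$ is valid on $\mathbb B(\theta,1/k)$ and fits the singletons of $S$, with opening cost at most $\operatorname{cost}(\alpha)+O(k^{-1/2})$ and total cost at most $W(\alpha)+O(k^{-1/2})$.

**Part (a).** Fix $\varepsilon>0$, on which $j_0$ may depend. By Proposition 7, Lemma 12 and the empty case of Lemma 14, the plan $P_j^0$ exists for $j\ge J$, and $\omega_j\le\mathcal C_{\rm adv}+\varepsilon$.

This plan also gives a strategy in the game. Offer each context repeatedly until the run passes, and buy the sum of the vectors $k_jq$ of the moves made. By validity, the result resolves the context. Hence
$$\mathcal C_{\rm adv}\le\omega_j\le\mathcal C_{\rm adv}+\varepsilon\qquad(j\ge J).\tag{4}$$

There is no fallback in a stage $j\ge J^2$. Otherwise all active runs would pass on $c_t$, so those of stages $J,\dots,j-1$ would resolve it. There are $j-J\ge\log N_t-\sqrt j$ such stages. By Lemma 12, the round would have been an exploitation round.

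Every fallback round has a plausible suboptimal action. Lemma 11 therefore shows that
$$\text{stages }1,\dots,j\text{ contain }O(j^2)\text{ fallback rounds that are not bad.}\tag{5}$$
It follows that fallback and exploitation rounds contribute $O(1)$ to the expected regret.

In a round that requests $q$, the regret equals $\sum_aq_a\Delta_a^{c_t}+\langle\sum_aq_ax_a^{c_t}-X_t,\theta\rangle$. By Lemmas 11 and 13, the last terms sum to $O(\sqrt m\log(m+1))$. There are at most $m^{3/4}$ forced rounds. Therefore
$$R_\theta^\pi(n,\nu)\le\mathbb E\sum_{j\le m}\frac1{k_j}\sum_{\text{runs of stage }j}(\text{cost under }\theta\text{ up to round }n)+O(m^{3/4}).\tag{6}$$

Stage $j$ creates at most $k_j+1$ runs, including a dropped one, and each makes at most $2k_j$ moves. The stages before $J$ thus contribute $O(J^3)$. By (4), a stage $j\ge J$ contributes at most $(1+1/k_j)\big(\rho(\mathcal C_{\rm adv}+\varepsilon)+k_j^{-1/4}\big)$. Dividing by $\log n$ and letting $n\to\infty$ and then $\varepsilon\to0$ proves (a).

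**Two properties of the game.** Every nonempty closed $S\subset\mathcal M_\theta$ is the support of some law. Apply Theorem 4 to $\pi_1$, which is consistent and satisfies (a). This gives $\mathcal C_1(\theta,S)\le\mathcal C_{\rm adv}<\infty$, so
$$\text{some }\alpha^\circ\text{ covers }S\text{ and has }\operatorname{cost}(\alpha^\circ)\le W(\alpha^\circ)\le\mathcal C_{\rm adv}.\tag{7}$$

Also, $W$ is convex. Since $Q_\alpha$ and the cost are linear in $\alpha$, a mixture of feasible answers to a context is a feasible answer for the mixed allocation. By induction each $W_L$ is convex, and so is their supremum.

**Parts (b) and (c), Step One: context counts.** Let the contexts be i.i.d. with law $p$. The length of stage $j$ lies in $[e^j/2,e^j]$. For large $j$, split the stage without its first round into $k_j^2$ consecutive windows of length at least $e^j/(3k_j^2)$. Let $E_j$ be the event that every $U\in\mathcal P_{k_j}$ has two properties:

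- For $i\in\{j-1,j\}$, the number of visits to $U$ in stage $i$ lies between $e^ip(U)/4-\sqrt j$ and $2e^ip(U)+\sqrt j$.
- If $p(U)\ge je^{-j}$, then $U$ is visited in every window.

By Lemma 19 and a union bound, $\mathbb P(E_j^c)\le4k_je^{-\sqrt j}+k_j^3e^{-j/(3k_j^2)}$. Increase $J$ to the least value such that $E_j$ holds for all $j\ge J$. For a given $j_0$, its moments stay bounded uniformly in $p$. For $j\ge J$, the first property gives
$$\{U\in\mathcal P_{k_j}:p(U)\ge j^2e^{-j}\}\subset\Sigma_j\subset\{U\in\mathcal P_{k_j}:p(U)\ge je^{-j}\}.\tag{8}$$
If $P_j$ exists, then each window contains an opening move until all $k_j$ openings are finished. They need at most $k_j^2$ moves, so they all finish.

**Step Two: repairs stop.** Suppose that $P_j$ exists for all $j\ge J$, and let $o_j$ be its opening cost. Let $t$ lie in stage $j\ge J^2$, and let $c_t\in U\in\mathcal P_{k_j}$.

Consider a stage $i$ with $J\le i<j$ and $p(U)\ge j^2e^{-i}$. The partitions are nested, so by (8) the cell of $c_t$ in $\mathcal P_{k_i}$ belongs to $\Sigma_i$. Each run of stage $i$ would have passed on $c_t$ just after its opening. Its information therefore resolves $c_t$. The number of such stages is at least
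$$\min\{j-J,\ j+\log p(U)-2\log j-1\}.$$

If $N_t>2\sqrt j$, then $N_t\le4e^jp(U)$, and this minimum is at least $\log N_t-2\sqrt j$. If $N_t\le2\sqrt j$, then $\log N_t-2\sqrt j\le0$. In both cases Lemma 12 applies, so there are no repairs from stage $J^2$ on. There are $O(J^6)$ earlier moves, and (6) gives
$$R_\theta^\pi(n,p)\le\mathbb E\sum_{j=J}^mo_j+O(m^{3/4}).\tag{9}$$

**Step Three: finite $\mathcal M$.** Let $r=\rho\,\mathcal C_{\rm adv}$. For each $S\subset\mathcal M_\theta$, choose $\alpha$ covering $S$ with $W(\alpha)\le r$ and cost at most $\mathcal C_\rho(\theta,S)+\varepsilon$. This is possible by (7).

For large $j$ the cells are singletons, $2j^{-1/4}\le1/k_j$, and the error in Lemma 15 is at most $\min\{\varepsilon,k_j^{-1/4}\}$. By (4) and Lemmas 12 and 15, the plan $P_j$ exists for $j\ge J$, and $o_j\le\mathcal C_\rho(\theta,\Sigma_j)+2\varepsilon$. There are finitely many sets $S$, so $j_0$ does not depend on $p$.

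By (8), $\Sigma_j=\{c:p(c)\ge e^{-j}\}$ for all but $|\mathcal M|(2\log m+1)$ stages $j\in[J,m]$. Since $\mathcal C_\rho\le\mathcal C_{\rm adv}$, inequality (9) proves (c). For fixed $p$, part (c) gives the upper bound in (b).

**Step Four: general $\mathcal M$.** If $\mathcal C_\rho(\theta,S)\ge r$, then (a) gives the upper bound in (b). Otherwise $r>0$, and there is an $\alpha$ covering $S$ with
$$\operatorname{cost}(\alpha)\le\mathcal C_\rho(\theta,S)+\varepsilon,\qquad W(\alpha)<r.$$
For $\rho>1$, mix a nearly optimal allocation with a small share of $\alpha^\circ$ and use convexity. For $S=\mathcal M_\theta$, use that $W(\alpha)=\operatorname{cost}(\alpha)$ whenever $\alpha$ covers $\mathcal M_\theta$.

Apply Lemma 14 with accuracy $\min\{\varepsilon,r-W(\alpha)\}$, and let $\delta$ be the radius it gives. By (8), every cell of $\Sigma_j$ meets $S$. Conversely, cover $S$ by finitely many open balls of radius $\delta/4$ centred in $S$. Each has probability at least some $\mu>0$, so it meets a cell of probability at least $\mu/k_j$. For large $j$, that cell lies in $\Sigma_j$ by (8).

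Thus, with $j_0$ now depending on $p$, the Hausdorff condition holds for all $j\ge J$. By (4) and Lemma 12, the plan $P_j$ exists and $o_j\le\mathcal C_\rho(\theta,S)+2\varepsilon$. Inequality (9) gives the upper bound in (b). In all cases, Theorem 4 and (a) give the matching lower bound. ∎

### A.4 Proof of Corollary 10

By (7), the infimum defining $\mathcal C(\theta,S)$ may be restricted to allocations of cost at most $\mathcal C_{\rm adv}$. Let $\alpha$ be one of them. A strategy that ignores $\alpha$ shows that $W(\alpha)\le\operatorname{cost}(\alpha)+W(0)\le2\mathcal C_{\rm adv}$. If $S=\mathcal M_\theta$, then $W(\alpha)=\operatorname{cost}(\alpha)\le\mathcal C_{\rm adv}$. Hence $\mathcal C_2(\theta,S)=\mathcal C(\theta,S)$ and $\mathcal C_1(\theta,\mathcal M_\theta)=\mathcal C(\theta,\mathcal M_\theta)$. Now apply Theorems 4 and 9. ∎

## B Proofs of Several Lemmas

### B.1 Proof of Proposition 7

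We use a variant of the elliptical potential argument. Define
$$\Lambda^{-1}=\frac\varepsilon2\Big(\frac{\Delta^2}4I+\theta\theta^\top\Big),\qquad\Phi(G)=\frac2\Delta\log\frac{\det(G+\Lambda)}{\det G}=\frac2\Delta\log\det\big(I+\Lambda^{1/2}G^{-1}\Lambda^{1/2}\big).$$
The potential $\Phi$ is nonnegative and decreasing in $G\succ0$.

In the first context, buy $u/(\kappa\Delta\|\theta\|)$. This costs at most $2/(\kappa\Delta)$ and gives a matrix $G_0\succeq I/(\Delta\|\theta\|)$. The matrix $\Lambda$ has $d-1$ eigenvalues equal to $8/(\varepsilon\Delta^2)$, and its last eigenvalue is at most $2/(\varepsilon\Delta\|\theta\|)$. Hence
$$\Phi(G_0)\le\frac2\Delta\Big[(d-1)\log\Big(1+\frac{8\|\theta\|}{\varepsilon\Delta}\Big)+\log\Big(1+\frac2\varepsilon\Big)\Big].$$

In every context $c$, including the first, let $G$ be the current matrix and buy a minimiser over $g\in[0,\infty)^K$ of
$$\sum_ag_a\max\{\Delta_a^c,\varepsilon^2\Delta\}+\Phi(G+H_c(g)).$$
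A minimiser exists by coercivity. Comparison with $g=0$ shows that its cost is at most the decrease of $\Phi$. These purchases therefore cost at most $\Phi(G_0)$ in total.

Let $G'$ be the new matrix and $F=G'^{-1}-(G'+\Lambda)^{-1}\succeq0$. The partial derivatives at the minimiser are nonnegative, so
$$\|x_*^c\|_F^2\le\varepsilon^2\Delta^2/2,\qquad\|x_a^c\|_F^2\le\Delta\Delta_a^c/2\quad\text{for suboptimal }a.$$
For $z=x_*^c-x_a^c$, we have $\|z\|\le2$ and $\langle z,\theta\rangle=\Delta_a^c\ge\Delta$. Thus
$$\|z\|_{G'^{-1}}^2\le\|z\|_F^2+\|z\|^2_{\Lambda^{-1}}\le\Big(\frac{(1+\varepsilon)^2}2+\varepsilon\Big)(\Delta_a^c)^2\le\frac{1+5\varepsilon}2(\Delta_a^c)^2.$$
By (1), multiplying all purchases by $1+5\varepsilon$ gives a feasible strategy for any number of moves. ∎

### B.2 Proof of Lemma 11

**Part 1.** Let $n_\theta$ count the rounds in stages with $\|\theta\|>1+\sqrt{\log j}$. In any other stage, Lemma 18 shows that a bad round has $Z>\log(N_tj^4)$. Each value of $N_t$ occurs at most $k_j\le j$ times in stage $j$. The number of bad rounds is therefore at most
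$$n_\theta+\sum_{j\ge1}j\sum_{1\le N\le e^j}\mathbb I(Nj^4<e^Z).$$
The double sum is at most $e^Z\sum_jj^{-3}\le2e^Z$. Its mean is at most $\sum_j(1+j)j^{-3}<3$.

**Part 2.** In a round that is not bad, every optimal action is plausible. This proves the claim about exploitation. If $x_*$ is optimal and $a$ is plausible, then $\Delta_a^{c_t}\le2\beta_t\|x_*-x_a^{c_t}\|_{V_t^{-1}}$. In a fallback round, both features have $V_t^{-1}$-norm at most $w_t$.

**Part 3.** There are at most $j+\sum_{i\le j}2k_i(k_i+1)$ requests. Since $V_t\preceq tI$ and $N_t\le e^j$, we have $\beta_t^2=O(dj)$. In a recorded round $w_t\le1$, so
$$w_t^2\le2\log(1+w_t^2)=2\log(\det V_{t+1}/\det V_t).$$
Summing this inequality proves the last claim. ∎

### B.3 Proofs of Lemmas 12 and 13

We begin with Lemma 13. The increment of $\Xi$ has norm at most $2\sqrt2$. By the choice of $A_t$, its inner product with $\Xi$ is nonpositive. So each request increases $\|\Xi\|^2$ by at most $8$.

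For Lemma 12, let $t$ lie in stage $j\ge J$. At least $\lfloor(j-1)^{3/4}\rfloor$ forced rounds have occurred, and $\|\Xi\|=O(\sqrt j\log(j+1))$. Hence
$$V_t\succeq\frac\kappa2j^{3/4}I+\sum_{i<j}\frac1{k_i}\sum_{\text{active runs of stage }i}(\text{information}).\tag{10}$$

Statement (5) follows from Lemma 11 alone. Together they bound the number of recorded rounds by $O(j^2+e^Z)$. Since $Z\le j^{1/5}$, this gives $\log\det V_t=O(j^{1/5})$. By Lemma 18,
$$\|\hat\theta_t-\theta\|_{V_t}=O(j^{1/10}),\qquad\beta_t\le\sqrt{2\log N_t}+O(j^{1/10}).\tag{11}$$
With (10), we get $\|\hat\theta_t-\theta\|=O(j^{1/10-3/8})=o(j^{-1/4})$. The rounding error is $O(1/j)$, so the claim about $\Theta_j$ follows.

Now assume the hypothesis on the runs. Let $a$ be suboptimal and $z=x_*^{c_t}-x_a^{c_t}$. Since $\|D_a^{c_t}\|\le8/\Delta_{\min}^2$, inequality (10) gives
$$V_t\succeq\ell D_a^{c_t},\qquad\ell=\log N_t+\kappa\Delta_{\min}^2j^{3/4}/32.$$
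By (1) and (11),
$$\langle z,\hat\theta_t\rangle\ge\|z\|_{V_t^{-1}}\big(\sqrt{2\ell}-O(j^{1/10})\big).$$
Because $\log N_t\le j$, we have $\sqrt{2\ell}-\sqrt{2\log N_t}=\Omega(j^{1/4})$. Thus $\langle z,\hat\theta_t\rangle>\beta_t\|z\|_{V_t^{-1}}$, and $a$ is not plausible. ∎

### B.4 Proof of Lemma 14

The pairs $(\lambda,c)$ with a unique optimal action form an open set. On it, the optimal index is locally constant and $D_a^c(\lambda)$ is continuous. The set $\{(\lambda,c):c\in\mathcal M_\lambda\}$ is closed. Hence any neighbourhood of $\mathcal M_\theta$ contains $\mathcal M_\lambda$ for all $\lambda$ near $\theta$.

**Step One: games of fixed length.** We prove the following claim by induction on $L$, for all allocations $\alpha$.

*If $W_L(\alpha)<\infty$ and $\zeta>0$, then there are $B,\delta,k_0$ such that, for each $k\ge k_0$, some map $g$ from sequences of at most $L$ cells of $\mathcal P_k$ to $[0,B]^K$ has the following property. Let $\lambda\in\mathbb B(\theta,\delta)$, $1\le l\le L$ and $c_1,\dots,c_l\in\mathcal M_\lambda$, and let $g_i$ be the value of $g$ at the cells of $c_1,\dots,c_i$. Then*
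$$H(\alpha\wedge B)+\zeta I+\sum_{i\le l}H_{c_i}(g_i)\quad\text{resolves }c_l\text{ under }\lambda,\tag{12}$$
$$\operatorname{cost}(\alpha)+\sum_{i\le l}\sum_ag_{i,a}\Delta_a^{c_i}(\lambda)\le W_L(\alpha)+\zeta.\tag{13}$$

The case $L=0$ is vacuous. For $L+1$, take any $c\in\mathcal M_\theta$. Choose $\gamma$ on $\{c\}$ such that $\alpha+\gamma$ resolves $c$ and $W_L(\alpha+\gamma)\le W_{L+1}(\alpha)+\zeta/4$. The induction hypothesis for $(\alpha+\gamma,\zeta/4)$ gives $B_c,\delta_c,k_c$.

By Lemma 16, we may enlarge $B_c$ so that $H((\alpha+\gamma)\wedge B_c)+(\zeta/4)I$ resolves $c$ under $\theta$. Put $g^c=\gamma\wedge B_c$. Shrink $\delta_c$ so that moving $c$ by at most $2\delta_c$ and $\theta$ by at most $\delta_c$ creates no tie, and changes each of $H_c(g^c)$, $D_a^c(\theta)$ and $\sum_ag^c_a\Delta_a^c(\theta)$ by at most $\zeta/4$. Matrices are measured in operator norm.

Finitely many open balls with centres $c$ and radii $\delta_c$ cover $\mathcal M_\theta$. Over these centres, let $B=\max B_c$. Take $\delta\le\min\delta_c$ so small that the balls cover $\mathcal M_\lambda$ for all $\lambda\in\mathbb B(\theta,\delta)$. Take $k_0\ge\max k_c$ so large that cells have diameter at most $\delta$.

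Assign each cell that meets one of the balls to the centre $c$ of such a ball. If the first cell is assigned to $c$, let $g$ answer $g^c$ and then follow the map for $c$. Otherwise let $g$ be zero. For $c_1\in\mathcal M_\lambda$ the first case applies, $|c_1-c|\le2\delta_c$, and
$$H(\alpha\wedge B)+\zeta I+H_{c_1}(g^c)\succeq H((\alpha+\gamma)\wedge B_c)+(3\zeta/4)I.$$
This gives (12) for $l=1$ by the choice of $B_c$ and $\delta_c$, and for $l>1$ by the induction hypothesis. The left side of (13) is at most $W_L(\alpha+\gamma)+\zeta/2\le W_{L+1}(\alpha)+\zeta$. The claim follows.

**Step Two: bounding the number of moves.** Fix $\zeta>0$. By uniform continuity, there is $\xi\in(0,1]$ with the following property. If $\lambda,\lambda'\in\mathbb B(\theta,\xi)$, $c\in\mathcal M_\lambda$, $c'\in\mathcal M_{\lambda'}$ and $|c-c'|\le3\xi$, then the two pairs have the same unique optimal index, and
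$$\|D_a^c(\lambda)-D_a^{c'}(\lambda')\|\le\zeta\quad\text{for all }a.\tag{14}$$
Let $L$ be the largest size of a subset of $\mathcal M$ with pairwise distances above $\xi$. Apply Step One to $(L,\alpha,\zeta)$.

By Lemma 16, enlarge $B$ so that $H(\alpha\wedge B)+\zeta I$ resolves all of $S$ under $\theta$. Shrink $\delta\le\xi$ so that moving the contexts of $\alpha$ by at most $2\delta$ and $\theta$ by at most $\delta$ changes the matrix and the cost of $\alpha\wedge B$ by at most $\zeta$. Increase $k_0$ so that cells have diameter at most $\delta$. We first build a plan whose moves are weight vectors.

- For each context $c$ in the support of $\alpha$, the opening uses a cell of $\Sigma$ that has a point within $\delta$ of $c$, with weights $\alpha_{c,\cdot}\wedge B$.
- The rule passes on cells of $\Sigma$ and on cells within distance $\xi$ of a remembered cell. Otherwise it follows $g$.
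- The first move of the run also buys $(3\zeta/\kappa)u$.

Remembered cells are more than $\xi$ apart, so the rule makes at most $L$ moves. No pass precedes the first move. Indeed, if $S\ne\emptyset$ then $\alpha\ne0$ and the opening is nonempty, while if $S=\emptyset$ then $\Sigma=\emptyset$.

At any pass, the information therefore dominates $H(\alpha\wedge B)+2\zeta I+\sum_iH_{c_i}(g_i)$, where the $c_i$ are the contexts of the rule's earlier moves. By (12) it dominates every $D_a^{c_i}(\lambda)+\zeta I$. By the choice of $B$ it dominates $D_a^c(\theta)+\zeta I$ for every $c\in S$. A context on which the run passes is within $3\xi$ of some $c_i$ or of $S$. By (14), it is resolved.

All gaps are at most $\bar\Delta=2\|\theta\|+2$. The opening costs at most $\operatorname{cost}(\alpha)+\zeta+3\zeta\bar\Delta/\kappa$. By (13), the total cost is at most $W(\alpha)+2\zeta+3\zeta\bar\Delta/\kappa$.

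**Step Three: rounding.** The weights and the number of moves are bounded independently of $k$ and $\Sigma$. Divide each weight by $k$ and round it up to a multiple of $2^{-k}$. For large $k$ there are at most $k$ moves, and the entries of each move sum to at most one.

Put the remaining mass on the optimal index of the cell. By the choice of $\xi$, this index is the same for all $\lambda\in\mathbb B(\theta,\delta)$ and all $c\in\mathcal M_\lambda$ in the cell. If there is no such pair, use any index. Rounding can only increase the information, and it adds $O(k2^{-k})$ to the costs. Choosing $\zeta$ small and then $k_0$ large completes the proof. ∎

### B.5 Proof of Lemma 15

For large $k$ the cells are singletons. Also, for $\lambda\in\mathbb B(\theta,1/k)$, we have $\mathcal M_\lambda\subset\mathcal M_\theta$, the optimal actions on $\mathcal M_\theta$ are unchanged, and the gaps and the matrices $D_a^c$ change by $O(1/k)$.

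Take a minimiser $(\gamma^\sigma)$ of (2). Let the opening buy $\alpha$. Let the rule pass on $S$ and on remembered contexts, and answer any other $c$ with $\gamma^{\sigma c}$, where $\sigma$ is the memory. Only optimal actions have infinite weights. Replace those weights by $\sqrt k$, which costs nothing.

Finitely many allocations occur. By Lemma 16, adding $bk^{-1/2}u$ to the first move makes the plan valid on $\mathbb B(\theta,1/k)$, for a large enough constant $b$. Both costs increase by $O(k^{-1/2})$. All weights are $O(\sqrt k)$, so the rounding in Step Three of Appendix B.4 applies. ∎

## C Supporting Lemmas

**Lemma 16 (Truncation).** Let $\theta$ be regular. For every allocation $\alpha$ there is $b$ such that, for all $B\ge b$, the matrix $H(\alpha\wedge B)+(b/B)I$ resolves under $\theta$ every $c\in\mathcal M_\theta$ that $\alpha$ resolves.

*Proof.* Let $\Pi$ project onto the span of the features with infinite weight, and let $F$ be the matrix of the finite weights. For large $B$ we have $H(\alpha\wedge B)\succeq F+B\mu\Pi$, where $\mu>0$ depends only on $\alpha$. Put $A=F-D_a^c$, so that $\|A\|\le\|F\|+8/\Delta_{\min}^2$.

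Write $v=y+w$ with $y=\Pi v$. Since $\alpha$ resolves $c$, we have $w^\top Aw\ge0$. For $B\mu>\|A\|$,
$$v^\top(A+B\mu\Pi)v\ge(B\mu-\|A\|)\|y\|^2-2\|A\|\|y\|\|w\|\ge-\frac{\|A\|^2\|v\|^2}{B\mu-\|A\|}.$$
The right side is at least $-(b/B)\|v\|^2$ for a suitable $b$ and all $B\ge b$. ∎

**Lemma 17 (Change of Measure; [3], [17, Theorem 14.2 and Lemma 15.1]).** Let $\mathbb P_\theta$ and $\mathbb P_\lambda$ be the laws of the first $n$ rounds under the same policy and the same context process. For every event $E$,
$$\frac12\mathbb E_\theta\sum_{t\le n}\langle X_t,\lambda-\theta\rangle^2=\mathrm{KL}(\mathbb P_\theta,\mathbb P_\lambda)\ge\log\frac1{2(\mathbb P_\theta(E^c)+\mathbb P_\lambda(E))}.$$

**Lemma 18 (Self-normalised Bound; [1, Theorem 1]).** Let $(X_s)$ be predictable and let $(\eta_s)$ be conditionally $1$-sub-Gaussian. Put $V_t=I+\sum_{s<t}X_sX_s^\top$ and $M_t=\sum_{s<t}\eta_sX_s$. Then
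$$Z=\tfrac12\sup_{t\ge1}\big(\|M_t\|^2_{V_t^{-1}}-\log\det V_t\big)$$
satisfies $\mathbb P(Z>y)\le e^{-y}$ for all $y\ge0$.

Whether a round is recorded is decided before its reward is seen. We may therefore apply this lemma with $X_s$ replaced by zero in unrecorded rounds. Since $\hat\theta_t-\theta=V_t^{-1}(M_t-\theta)$, it gives
$$\|\hat\theta_t-\theta\|_{V_t}\le\sqrt{2Z+\log\det V_t}+\|\theta\|\quad\text{for all }t.$$

**Lemma 19.** If $N$ is binomial with mean $\mu$ and $s\ge0$, then $\mathbb P(N\ge2\mu+s)\le e^{-s}$ and $\mathbb P(N\le\mu/2-s)\le e^{-s}$.

*Proof.* Apply Markov's inequality with $\mathbb Ee^N\le e^{(e-1)\mu}$ and $\mathbb Ee^{-N}\le e^{-(1-1/e)\mu}$. ∎
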